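# Optimal number of least squares solves for projecting onto a randomly rotated finitely generated cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of diagonally weighted least squares solves are needed to project a Gaussian vector onto a randomly rotated cone with $n$ generators. The spectrum is subject to stated bounds, and the solves may have relative error $\exp(-n^{1/10})$. Let $\kappa\le n^{1/100}$ be an averaged condition number. With high probability, the error of every algorithm is bounded below by an explicit scalar recursion, up to a vanishing term, and at least $2\log_3\kappa+\log_{3/2}\log n-O(1)$ rounds are needed to find the optimal face. When $\log\kappa\le\frac1{50}\sqrt{\log n}$, a smoothing Newton algorithm attains the error bound asymptotically, and the number of rounds up to an additive constant.

**Mathematics Subject Classifications:** 65K05, 90C20, 68Q25

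**Key words.** finitely generated cone, orthogonal projection, lower bound, average-case complexity

## 1. Introduction

Let $A\in\mathcal R^{m\times n}$ have full column rank and let $b\in\mathcal R^m$. The point of the cone $\{Ax\mid x\in\mathcal R^n_+\}$ nearest to $b$ is found by solving

$$\min_{x\in\mathcal R^n_+}\ \|Ax-b\|_2^2. \tag{1.1}$$

Li and Zhang [14], correcting a method of Oh [17], solve Problem (1.1) by a finite series of orthogonal projections onto spans of faces. They stress stability for ill-conditioned $A$, but do not bound the number of projections. Related methods take very few steps in experiments [11, 20], and the semi-smooth Newton method is known to converge when $A^\top A$ is close to the identity [12]. These methods, like gradient methods, Picard's method [2] and primal-dual interior point methods, repeat one operation: a least squares solve with diagonal weights on the variables. We call it a *weighted projection*. It is natural to ask how many weighted projections are necessary, and how much ill-conditioning must cost.

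Lower bounds for matrix-vector products [4, 8] do not answer this question, since one weighted projection solves a whole linear system. Lower bounds for interior point methods, such as [21], concern restricted families of methods on constructed instances. For some random estimation problems, message passing is optimal within classes of first order or spectral iterations [6, 10], but these classes do not allow linear systems with adaptively chosen diagonals. The state evolution of [5] describes given higher order iterations on Gaussian data. We know of no earlier result that identifies the best algorithm when such systems may be solved.

In this paper the question is answered for $A=A_0V$, where $A_0$ is fixed, $V$ is a uniformly random orthogonal matrix and $b$ is Gaussian. Under Assumption 2.1, the spectrum enters only through an averaged condition number $\kappa\le n^{1/100}$. The best error after $t$ rounds is governed by

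$$1-\cos\omega_{t+1}=\frac{\omega_t-\sin\omega_t}{\omega_t+\nu},\qquad \omega_0=\frac\pi2,\qquad \nu=\frac{\pi}{2(\kappa-1)}, \tag{1.2}$$

and the number of rounds needed to find the optimal face is, up to an additive constant,

$$T_n=2\log_3\kappa+\log_{3/2}\log n. \tag{1.3}$$

The lower bounds (Theorem 2.10) allow randomization, unlimited computation and $n^{1/10}$ simultaneous solves per round. They are proved for a particular solver with relative error below $\exp(-n^{1/10})$. For methods that read only signs, such as those of [11, 14, 17], they also hold in exact arithmetic (Corollary 2.11). The matching upper bounds (Theorem 2.12) use one solve per round and require $\log\kappa\le\frac1{50}\sqrt{\log n}$.

Several ingredients are borrowed. The algorithm uses a smoothing function of Chen–Mangasarian type [7], and its Gaussian linearization resembles expectation consistent inference [18]. Sequential conditioning comes from [3, 19], the cancellation for trace-free matrices from [16], and the expansion of iterates in independent Gaussian vectors from [15]. The main new step is Lemma 2.7, which shows that a round of solves reveals no more than a linearization of the solution.

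Section 2 presents the algorithm and proves its optimality. Section 3 evaluates the bounds for some test matrices, and Section 4 concludes.

## 2. Optimal weighted projection algorithm

Let $\theta=\{1,\dots,n\}$. For $\vartheta\subseteq\theta$, let $\Pi_\vartheta(b)$ be the orthogonal projection of $b$ onto the span of the columns indexed by $\vartheta$. Let $x^*$ solve (1.1) and let $\theta^*=\{i\mid x_i^*>0\}$, so that $Ax^*=\Pi_{\theta^*}(b)$ [14]. On $\mathcal R^n$ we use the normalized product $\langle u,v\rangle=u^\top v/n$ and its norm $\|u\|$. The Euclidean norm is $\|\cdot\|_2$, and matrices carry the operator norm. Scalar functions act entrywise, and $a_+=\max(a,0)$. We put

$$N=e^{n^{1/20}},\qquad \eta=e^{-n^{1/10}},\qquad \varepsilon=n^{-1/15},\qquad \ell=\log n .$$

Throughout, $A=A_0V$, where $V$ is Haar distributed on the orthogonal group and $b$ is an independent standard Gaussian vector. We may take $A_0^\top A_0=\mathrm{diag}(\mu_j)$. Set $\lambda_j=(1-\mu_j)/(1+\mu_j)$ and $\Lambda=\mathrm{diag}(\lambda_j)$. Scaling $A$ does not change the cone, so we scale it to have $\sum_j\lambda_j=0$. Define

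$$q=\frac1n\sum_j\lambda_j^2,\qquad \kappa=\frac1{1-q},$$

$$Q=(I+A^\top A)^{-1}(I-A^\top A)=V^\top\Lambda V,\qquad c=2(I+A^\top A)^{-1}A^\top b=V^\top c_0 .$$

The vector $c_0$ is independent of $V$ and has independent centered Gaussian entries with variances $1-\lambda_j^2$.

**Assumption 2.1** *(i) $q\ge q_0$ for a fixed $q_0>0$, and $\kappa\le n^{1/100}$;*

*(ii) $1-|\lambda_j|\ge 1/N$ for all $j$, and $1-|\lambda_j|\ge n^{-1/10}$ apart from at most $n^{1/10}$ exceptional indices.*

This assumption is in force in the whole section, and $n$ is sufficiently large. The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $q_0$ unless stated otherwise. A vector or matrix is $O(\delta)$ if its norm is.

A *weighted projection* is specified by a diagonal matrix $D$ with entries $d_i\in[-1,1]$ and a vector $v$. It is the solution of

$$(I-D)x-(I+D)w=v,\qquad w=A^\top(b-Ax). \tag{2.1}$$

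If all $|d_i|<1$, then $x$ minimizes $\|Ax-b\|_2^2+\sum_i\frac{1-d_i}{1+d_i}\big(x_i-\frac{v_i}{1-d_i}\big)^2$. Interior point Newton systems have this form. If $v=0$, $d_i=1$ on $\vartheta$ and $d_i=-1$ elsewhere, then $Ax=\Pi_\vartheta(b)$. The choice $D=-I$ evaluates a gradient.

**Lemma 2.2** *In the variable $z=x+w$, system (2.1) and the optimality conditions of (1.1) become, respectively,*

$$z=c+Q(Dz+v)\qquad\text{and}\qquad z^*=c+Q|z^*|. \tag{2.2}$$

*Both have unique solutions, and $x^*=z^*_+$.*

Proof. With $u=x-w$, the relation $w=A^\top(b-Ax)$ reads $z=c+Qu$. The first equation of (2.1) reads $u=Dz+v$. The conditions $x\ge0$, $w\le0$, $x^\top w=0$ read $u=|z|$. Both equations in (2.2) are fixed point equations of contractions. □

An *admissible solver* returns $\tilde z$ with $\|\tilde z-z\|\le\eta\|z\|$, together with $A\tilde x$ for $\tilde x=(\tilde z+D\tilde z+v)/2$. An *algorithm* may know $A_0$ and $b$, use random bits and compute any measurable function, but it learns about $V$ only from the solver. In each *round* it submits at most $n^{1/10}$ pairs $(D,v)$ and then receives the answers. Its estimate of $x^*$ after $t$ rounds is $\hat x_t$.

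For a standard normal $Z$ and $\sigma>0$, let

$$h_\sigma(a)=\mathbb E|a+\sigma Z|,\qquad h_\sigma^+(a)=\mathbb E(a+\sigma Z)_+ .$$

Both functions are 1-Lipschitz in $a$ and in $\sigma$. The derivative $h'_\sigma(a)=\mathrm{erf}(a/(\sigma\sqrt2))$ is odd, and its partial derivatives are bounded by $1/\sigma$. For $s=1-\cos\omega$ with $\omega\in[0,\pi/2]$, and $\nu=\pi(1-q)/(2q)$ as in (1.2), let

$$F(s)=\frac{\omega-\sin\omega}{\omega+\nu},\qquad M(s)=\frac12-\frac{\sin\omega+(\pi-\omega)\cos\omega}{2\pi}.$$

Here $M(0)=0$ and $M'(s)=(\pi-\omega)/(2\pi)\in[\frac14,\frac12]$.

**Algorithm 2.3** *Gaussian smoothing algorithm for Problem (1.1)*

(S.0) Input $q$ and the number of rounds $\tau$. Set $t=0$, $z_0=0$ and $s_0=1$.

(S.1) Set $\sigma_t=\sqrt{s_t}$ and $\hat x_t=h^+_{\sigma_t}(z_t)$. If $t=\tau$, output $\vartheta=\{i\mid (z_t)_i>0\}$ and stop.

(S.2) Set $D_t=\mathrm{diag}(h'_{\sigma_t}(z_t))$ and
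$$v_t=h_{\sigma_t}(z_t)-D_tz_t=\sigma_t\sqrt{2/\pi}\,\exp(-z_t^2/(2s_t)).$$
Let $z_{t+1}$ be the solver's answer to $(D_t,v_t)$.

(S.3) Set $s_{t+1}=F(s_t)$, increase $t$ by one and go to (S.1).

The sequence $s_t=1-\cos\omega_t$ is deterministic, and we study it first.

**Lemma 2.4** *We have $F(0)=0$ and $0\le F'\le2/\pi$. Fix $r>0$, suppose $\kappa\le n^{2r/5}$, and let $t(r)$ be the first $t$ with $s_t<n^{-r}$. Then, with constants that may depend on $r$,*

$$t(r)=T_n+O(1),\qquad \prod_{t<t(r)}s_t^{-1}\le(C\kappa^2)^{t(r)}n^{5r}.$$

*Moreover, $s_t\ge n^{-O(1)}$ for $t\le T_n+O(1)$.*

Proof. We have
$$F'(s)=\frac{(1-\cos\omega)(\omega+\nu)-(\omega-\sin\omega)}{(\omega+\nu)^2\sin\omega}.$$
This is nonnegative and at most $\tan(\omega/2)/\omega\le2/\pi$. Hence $\omega_t\asymp\sqrt{s_t}$ decreases geometrically. Taylor expansion of (1.2) gives

$$\log\omega_{t+1}=\log\omega_t-\tfrac12\log3-\tfrac12\log(1+\nu/\omega_t)+O(\omega_t^2). \tag{2.3}$$

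Let $t_1$ be the first $t$ with $\omega_t\le c_1\nu$, where $c_1$ is a small constant. The last two terms of (2.3) have bounded sums over $t<t_1$, and $\omega_{t_1}\asymp\nu\asymp1/\kappa$. Thus $t_1=2\log_3\kappa+O(1)$.

For $t\ge t_1$, the numbers $y_t=\log(\nu/\omega_t)$ satisfy $y_{t+1}=\frac32y_t+O(1)$. If $c_1$ is small enough, then $y_{t+1}\ge\frac54y_t$ and $y_t\asymp(3/2)^{t-t_1}$. Since $s_t\asymp\kappa^{-2}e^{-2y_t}$, the first and last assertions follow. The product bound follows from $s_t^{-1}\le C\kappa^2$ for $t<t_1$ and
$$\sum_{t_1\le t<t(r)}2y_t\le10\,y_{t(r)-1}\le5r\log n+O(1).\qquad □$$

Next we construct the solver used in the analysis. Write $Q=Q_1+Q_2$, where $Q_1$ carries the exceptional eigenvalues. For $f(z)=Dz+v$ or $f(z)=|z|$, define

$$z^0=0,\qquad z^{j+1}=c+Q_1f(z^{j+1})+Q_2f(z^j). \tag{2.4}$$

Each step has a unique solution because $\|Q_1\|<1$. Let $k=\lceil2n^{1/5}\rceil+1$. The *reference solver* returns $z^k$.

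**Lemma 2.5** *If $z=c+Qf(z)$, then $\|z^k-z\|\le N\eta^2\|z\|$. In particular, the reference solver is admissible.*

Proof. Let $H_1,H_2$ be the spectral projectors for the two groups of eigenvalues, and let $e^j=f(z^j)-f(z)$. Then
$$\|e^{j+1}\|^2\le\|z^{j+1}-z\|^2\le\|H_1e^{j+1}\|^2+(1-n^{-1/10})^2\|H_2e^j\|^2 .$$
So $\|H_2e^{j+1}\|\le(1-n^{-1/10})\|H_2e^j\|$, which gives $\|H_2e^{k-1}\|\le\eta^2\|z\|$. Finally, $\|z^k-z\|\le(1-1/N)\|z^k-z\|+\|H_2e^{k-1}\|$. □

Fix an algorithm, its random bits and $b$. Run it for $T\le\ell$ rounds with the reference solver, padding each round to $\lfloor n^{1/10}\rfloor$ solves. Then perform an auxiliary round $T+1$, consisting of (2.4) with $f=|\cdot|$.

We reveal $V$ only as this computation needs it. At any moment $V$ is known on a subspace $E$. By invariance of Haar measure, it is conditionally a uniform isometry from $E^\perp$ to $(VE)^\perp$. Two kinds of request are used.

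- A *forward request* asks for $Vu$. If $u\in E$, nothing is done. Otherwise we draw a new standard Gaussian vector $\psi$, and map the direction of the component of $u$ in $E^\perp$ to the direction of the component of $\psi$ in $(VE)^\perp$. The known subspace becomes $E+\mathcal Ru=E+\mathcal RV^\top\psi$.
- A *backward request* asks for $V^\top u$. If $u\in VE$, the answer is known, and we replace $u$ by the first coordinate vector outside $VE$. The request is served symmetrically with a new standard Gaussian vector $\varphi$. The known subspace becomes $E+\mathcal R\varphi$.

Round 1 begins with backward requests for $c_0$ and the exceptional coordinate vectors. These reveal $c$ and $Q_1$. For each iterate $z^j$, $0\le j\le k$, of each solve, we make a forward request for $f(z^j)$ and a backward request that yields $Q_2f(z^j)$. We also make a backward request for $\Lambda\psi$, where $\psi$ is the vector just drawn, or $0$ if none was drawn. Each iterate then lies in the known subspace when it is computed. The total number $K$ of requests is at most $n^{1/3}$.

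Let $\Phi,\Psi$ be the matrices of the vectors $\varphi,\psi$ used, and let $X=V^\top\Psi$. Let $E_t$ be the known subspace after round $t$, with $E_0=\{0\}$, and from now on let $E=E_{T+1}$. Denote by $P,R,\Gamma_t$ the orthogonal projectors onto $\mathrm{span}\,\Phi$, $\mathrm{span}\,X$ and $E_t$. The construction has the following properties.

- $E_t$ is spanned by the columns of $\Phi$ and $X$ created in rounds $1,\dots,t$. The matrix $Q$ maps these columns of $X$ into $E_t$.
- $c$ is a multiple of the first column of $\Phi$.
- $\Phi$ is a standard Gaussian matrix with a fixed number of columns per round, and $\Psi$ is a column submatrix of a standard Gaussian matrix. The Gaussian vectors assigned to later requests are independent of the past.

For a Euclidean unit vector $\beta$, write $g=\Phi\beta$. Let $g_t$ be the contribution of the columns from rounds $1,\dots,t$, and let $\hat s_t=\hat\sigma_t^2$ be the sum of squares of the remaining coordinates of $\beta$. Thus $g_0=0$ and $\hat s_0=1$. When $\hat\sigma_t\ge1/n$, put

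$$\bar x_t=h^+_{\hat\sigma_t}(g_t),\qquad \bar u_t=h_{\hat\sigma_t}(g_t)+\mathrm{diag}(h'_{\hat\sigma_t}(g_t))(g_{t+1}-g_t).$$

**Lemma 2.6** *With probability at least $1-\exp(-n^{3/5})$, the following statements hold.*

*(i) $\|c\|^2=1/\kappa+O(\varepsilon)$ and $\frac1n(\Phi,X)^\top(\Phi,X)=I+O(\varepsilon)$.*

*(ii) For $p\in\mathrm{span}\,X$, we have $\|Qp\|=(\sqrt q+O(\varepsilon))\|p\|$, while $RQp$ and $\langle c,Qp\rangle$ are $O(\varepsilon\|p\|)$. If $p$ uses only columns created after round $t$, then $\Gamma_tQp=O(\varepsilon\|p\|)$.*

*(iii) Let $f(a_1,a_2,a_3)$ be one of the functions*
$$a_1|a_2|,\quad a_1a_2h'_\sigma(a_3),\quad (a_1)_+^2,\quad (|a_1|-\ell)_+^2,\quad (2-|a_1|/\sigma)_+,$$
$$(h_\sigma(a_1)+h'_\sigma(a_1)a_2)^2,\quad ((a_2)_+-h^+_\sigma(a_1))^2,\quad ((a_2)_+-h_\sigma^+(a_1))h^+_\sigma(a_1).$$
*Uniformly in $\sigma\in[1/n,1]$ and $\|\beta_j\|_2\le1$, the mean of the entries of $f(\Phi\beta_1,\Phi\beta_2,\Phi\beta_3)$ is within $O(\varepsilon^2)$ of its expectation for fixed parameters.*

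*(iv) For all unit $\beta$ and $t\le T$ with $\hat\sigma_t\ge1/n$, we have $\langle g_+-\bar x_t,\hat x_t\rangle=O(\varepsilon\|\hat x_t\|)$.*

Proof. We use standard Gaussian and Bernstein inequalities and nets [22]. The estimate of $\|c\|^2=\|c_0\|^2$ is immediate. Apart from the block $\Phi^\top X$, the other claims of (i) and (ii) concern the matrices $\Phi^\top\Phi$, $\Psi^\top\Lambda^j\Psi$ $(j=0,1,2)$ and $\Psi^\top\Lambda c_0$, and the projection onto $VE_t$ of the later columns of $\Lambda\Psi$. Recall that $\mathrm{tr}\,\Lambda=0$ and $\mathrm{tr}\,\Lambda^2=qn$. For fixed unit test vectors, each required estimate fails with probability $e^{-\Omega(n\varepsilon^2)}$. Nets of size $e^{O(K)}$ give the operator norm bounds, which pass to submatrices.

For fixed unit $\alpha,\alpha'$, expand $\alpha^\top\Phi^\top V^\top\Psi\alpha'$, treating unused columns as zero. Assign each term to the later of its two Gaussian vectors. The image of the earlier vector under $V$ or $V^\top$ is already known at that time, so we obtain a martingale with conditionally Gaussian increments. Its total conditional variance is at most $8n$ as long as $\|\Phi\|,\|\Psi\|\le2\sqrt n$. The same tail and net bounds apply.

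For fixed parameters, the terms in (iii) are independent and uniformly subexponential, so the failure probability is $e^{-\Omega(n\varepsilon^4)}$. In (iv), given the first $t$ rounds, the entries of $g_+-\bar x_t$ are independent, centered and uniformly subgaussian, which gives $e^{-\Omega(n\varepsilon^2)}$. When $\|\Phi\|\le2\sqrt n$, all these quantities are $n^{O(1)}$-Lipschitz in the parameters. Nets of size $e^{O(K\ell)}$ finish the proof, since $n\varepsilon^4=n^{11/15}$. □

By (i), (iii) and Gaussian symmetry, for $\|\beta\|_2\le1$, $\sigma\in[1/n,1]$ and $d\in[-2,2]^n$,

$$P|\Phi\beta|=O(\varepsilon),\qquad P\,\mathrm{diag}(h'_\sigma(\Phi\beta))P=O(\varepsilon),\qquad \mathrm{diag}(d)P=O(\ell\|d\|+\varepsilon). \tag{2.5}$$

The last bound uses $|a|\le\ell+(|a|-\ell)_+$.

The next lemma limits what any round can reveal about $|g|$.

**Lemma 2.7** *With probability at least $1-\exp(-n^{3/5})$, for all unit $\beta$ and $t<T$ with $\hat\sigma_t\ge1/n$,*
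$$\Gamma_{t+1}(|g|-\bar u_t)=O(\varepsilon).$$

Proof. Fix $\beta$ and $t$, condition on the first $t$ rounds, and put $\zeta=|g|-\bar u_t$. Let $\Phi'$ be the block of $\Phi$ created in round $t+1$. The $i$-th entry of $g$ is $a+Y+Y'$, where $a$ is known, $Y$ comes from $\Phi'$, and $Y'$ comes from later columns.

By Gaussian integration by parts, $h_{\hat\sigma_t}(a)+h'_{\hat\sigma_t}(a)Y$ is the $L^2$ projection of $|a+Y+Y'|$ onto the affine functions of the $i$-th row of $\Phi'$. Hence $\mathbb E\zeta_i^2\le1$, and $\mathbb E\zeta_ie=0$ for every such affine function $e$. We claim that

$$\mathbb E\min\{\ell^2,(\zeta_i-e)^2\}\ge\mathbb E\zeta_i^2-1/n. \tag{2.6}$$

Suppose first that $\mathbb Ee^2\le40^2$. Since $|\zeta_i|\le1+2|Y|+|Y'|$, the variable $\zeta_i-e$ is uniformly subgaussian. Truncation therefore lowers $\mathbb E(\zeta_i-e)^2\ge\mathbb E\zeta_i^2$ by less than $1/n$.

Suppose next that $\mathbb Ee^2>40^2$. Then $\mathbb P(|e|<4)\le1/4$. This follows from the Gaussian density bound if the standard deviation of $e$ is at least $40/3$, and from Chebyshev's inequality otherwise. Also $\mathbb P(|\zeta_i|>2)\le1/4$, so the left side of (2.6) is at least $2$. This proves the claim.

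Now $E_{t+1}$ is spanned by a list $e^1,e^2,\dots$ of at most $K$ vectors. The list consists of a basis of $E_t$, the columns of $\Phi'$, and the forward requests of the round. Each request has the form
$$e^j=D\sum_{l<j}\gamma_{jl}e^l+v,$$
where $(D,v)$ was chosen before the round. Regard the $\gamma_{jl}$ and the coefficients of a final linear combination as free parameters $\gamma$. There are at most $K^2$ of them. We obtain a family $e(\gamma)$ that contains $E_{t+1}$. For fixed $\gamma$, its $i$-th entry $e_i(\gamma)$ is affine in the $i$-th row of $\Phi'$. For fixed $\Phi'$, it is a polynomial in $\gamma$ of degree at most $K+1$.

By Warren's theorem [23], $n$ real polynomials $p_i$ of degree at most $d$ in $j\le n$ variables produce at most $(Cdn)^j$ sets $\{i\mid p_i>0\}$. So, as $(\gamma,y)$ varies, there are at most $S=e^{O(K^2\ell)}$ sets
$$\{i\mid(\zeta_i-e_i(\gamma))^2>y\}.$$
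By the Vapnik–Chervonenkis inequality, the relative sizes of all these sets are within $\delta$ of their expectations, except with probability $8Se^{-n\delta^2/32}$. See [9, Theorem 12.5], whose symmetrization proof needs only independence of the rows.

Take $\delta=\varepsilon^2/\ell^2$ and integrate over $y\in[0,\ell^2]$. By (2.6), and Bernstein's inequality for $\|\zeta\|^2$,
$$\|\zeta-e\|^2\ge\frac1n\sum_i\mathbb E\zeta_i^2-O(\varepsilon^2)\ge\|\zeta\|^2-O(\varepsilon^2)\qquad\text{for all }e\in E_{t+1}.$$
The choice $e=\Gamma_{t+1}\zeta$ gives the assertion for this $\beta$. Since $K^2\le n^{2/3}$, the failure probability is $\exp(-\Omega(n^{11/15}/\ell^4))$. This allows a union bound over $t$ and a net of vectors $\beta$, as in Lemma 2.6. □

From now on we work on the events of Lemmas 2.6 and 2.7, and write $\xi^\perp=\xi-P\xi$.

**Lemma 2.8** *Let $\xi,y$ be within distance $\chi$ of $E$, with $\|\xi-Qy\|\le\chi$.*

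*(i) We have*
$$\|\xi^\perp\|\le\sqrt q\,\|Py\|+O(\varepsilon\|y\|+\chi),\qquad \|\xi\|\le\sqrt q\,\|y\|+\|Py\|+O(\varepsilon\|y\|+\chi).$$

*(ii) Suppose also that $y=\Gamma(D\xi+r)$, where $\Gamma$ is $I$ or some $\Gamma_t$, $\|D\|\le1$, $\|PDP\|\le\delta$, $\delta\ge\varepsilon$ and $\kappa^2\delta=o(1)$. Then*
$$\|\xi\|\le C\kappa^2(\|r\|+\chi),\qquad \|\xi^\perp\|\le C\kappa(\|Pr\|+\delta\|\xi\|+\delta\|r\|+\chi).$$

Proof. By Lemma 2.6(i), $y=Py+Ry$ and $\xi^\perp=R\xi$ up to errors $O(\varepsilon\|y\|+\chi)$. Statement (i) follows from $\|RQ\|=\|QR\|\le\sqrt q+O(\varepsilon)$ and $RQR=O(\varepsilon)$.

For (ii), Lemma 2.6(i) shows that $P\Gamma_t$ is within $O(\varepsilon)$ of the projector onto the columns of $\Phi$ from rounds $1,\dots,t$. In both cases, therefore,
$$\|Py\|\le\|\xi^\perp\|+\|Pr\|+O(\delta\|\xi\|+\delta\|r\|).$$
Since $1-\sqrt q\ge1/(2\kappa)$, the first inequality of (i) gives the stated bound for $\|\xi^\perp\|$, and the same bound for $\|Py\|$. Insert this into the second inequality, use $\|y\|\le\|\xi\|+\|r\|$, and absorb the term $O(\kappa\delta\|\xi\|)$. □

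We can now describe the optimal solution in terms of the revealed vectors.

**Proposition 2.9** *There is a unit vector $\beta$ such that $z^*=g+O(\kappa^2\varepsilon)$ and, for every $t<T$ with $\hat\sigma_t\ge1/n$,*

$$g_{t+1}=c+Q\Gamma_{t+1}\bar u_t+O(\kappa^2\varepsilon), \tag{2.7}$$

$$-C\kappa^3\varepsilon\le\hat s_{t+1}-F(\hat s_t)\le C\kappa\|\bar u_t-\Gamma_{t+1}\bar u_t\|^2+C\kappa^3\varepsilon. \tag{2.8}$$

Proof. Since $\|z^*\|\le2N$, Lemma 2.5 and the auxiliary round put $z^*$ and $|z^*|$ within $\eta$ of $E$. Apply Lemma 2.8(i) to $\xi=z^*-c$ and $y=|z^*|$, and put $L=1+\|z^*\|$. We have $\xi^\perp=(z^*)^\perp$, and (2.5) gives $\|Py\|\le\|\xi^\perp\|+O(\varepsilon L)$. Hence $\xi^\perp$ and $Py$ are $O(\kappa\varepsilon L)$.

With $p=Ry$, it follows that $|z^*|=p+O(\kappa\varepsilon L)$ and $z^*=c+Qp+O(\kappa\varepsilon L)$. By Lemma 2.6,
$$\|z^*\|^2=1/\kappa+q\|z^*\|^2+O(\kappa\varepsilon L^2),$$
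so $\|z^*\|^2=1+O(\kappa^2\varepsilon)$. Let $\beta$ be the normalized coefficient vector of $Pz^*$. Then $z^*=g$, $|g|=p$ and $g=c+Qp$, each up to $O(\kappa^2\varepsilon)$.

Split $p=p'+p''$, where $p'$ uses the columns of $X$ from rounds $1,\dots,t+1$. The vectors $c,p',Qp'$ lie in $E_{t+1}$, whereas $\Gamma_{t+1}$ maps $p''$, $Qp''$ and $g-g_{t+1}$ to $O(\varepsilon)$. With Lemma 2.7 we get, up to $O(\kappa^2\varepsilon)$,
$$g_{t+1}=c+Qp',\qquad p'=\Gamma_{t+1}|g|=\Gamma_{t+1}\bar u_t .$$
This proves (2.7). Taking norms and using Lemma 2.6 gives

$$1-\hat s_{t+1}=1-q+q\|\Gamma_{t+1}\bar u_t\|^2+O(\kappa^2\varepsilon). \tag{2.9}$$

Let $\cos\omega=1-\hat s_t$, and let $a$ be centered normal with variance $\cos\omega$. Adding two independent centered normal variables of variance $\hat s_t$ to $a$ gives standard normal variables $Z,Z'$ with correlation $\cos\omega$. The classical formulas for such a pair yield
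$$\mathbb Eh'_{\hat\sigma_t}(a)^2=\mathbb E\,\mathrm{sgn}(ZZ')=1-\frac{2\omega}\pi,$$
$$\mathbb Eh_{\hat\sigma_t}(a)^2=\mathbb E|ZZ'|=\frac2\pi\sin\omega+\Big(1-\frac{2\omega}\pi\Big)\cos\omega .$$
By Lemma 2.6(iii), $\|\bar u_t\|^2=\frac2\pi\sin\omega+(1-\frac{2\omega}\pi)(1-\hat s_{t+1})+O(\varepsilon)$. Substituting this into (2.9) gives
$$\frac{2}{\pi}(\omega+\nu)\big(\hat s_{t+1}-F(\hat s_t)\big)=\|\bar u_t\|^2-\|\Gamma_{t+1}\bar u_t\|^2+O(\kappa^2\varepsilon).$$
Since $\omega+\nu\ge1/\kappa$, we obtain (2.8). □

The same pair satisfies $\mathbb EZ_+^2-\mathbb EZ_+Z'_+=M(\hat s_t)$. Thus, when $\hat\sigma_t\ge1/n$, Lemma 2.6(iii) also gives

$$\|g_+-\bar x_t\|^2=M(\hat s_t)+O(\varepsilon),\qquad\langle g_+-\bar x_t,\bar x_t\rangle=O(\varepsilon). \tag{2.10}$$

The two sides of (2.8) lead to the two main theorems.

**Theorem 2.10** *Suppose Assumption 2.1 holds, and let any algorithm be run with the reference solver. Each of the following holds with probability at least $1-e^{-\sqrt n}$.*

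*(i) For all $t\le\log n$,*
$$\frac1n\|\hat x_t-x^*\|_2^2\ge M(s_t)-n^{-1/30}.$$

*(ii) An index set output after at most $T_n-C$ rounds is different from $\theta^*$.*

Proof. The left inequality of (2.8) also holds when $\hat\sigma_t<1/n$, because then $F(\hat s_t)\le n^{-2}$. As $F$ is increasing and $(2/\pi)$-Lipschitz, induction gives $\hat s_t\ge s_t-O(\kappa^3\varepsilon)$. Note that $\kappa^3\varepsilon=o(n^{-1/30})$.

Statement (i) is now trivial if $\hat\sigma_t<1/n$ or $\|\hat x_t\|>3$. Otherwise (2.10) and Lemma 2.6(iv) give
$$\|\hat x_t-g_+\|^2\ge\|g_+-\bar x_t\|^2-2\langle g_+-\bar x_t,\hat x_t-\bar x_t\rangle\ge M(\hat s_t)-O(\varepsilon).$$
Since $x^*=g_+ +O(\kappa^2\varepsilon)$, this proves (i).

For (ii), append one round that projects onto the span of the output set. If the set is $\theta^*$, this estimates $x^*$ within $O(\eta)$. But for $t\le T_n-C+1$, Lemma 2.4 with $r=1/40$ gives $M(s_t)\ge n^{-1/40}/4$. This contradicts (i) for the extended algorithm. □

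**Corollary 2.11** *Suppose an algorithm uses only orthogonal projections $\Pi_\vartheta(b)$, and depends on $(V,b)$ only through the signs of the resulting vectors $z$. Then Theorem 2.10(ii) holds in exact arithmetic, with probability at least $1-1/n$.*

Proof. Fix $V$ and the random bits, and replace $b$ by its component in the range of $A$. For fixed $\vartheta$, each entry of $z=(I-QD)^{-1}c$ is a linear form in $b$ with norm in $[1/(2N),N]$. Let $p_t$ be the probability that some entry in the first $t$ exact rounds has modulus below $N^{-4t}$.

Write $b=\sqrt{1-\gamma^2}\,b'+\gamma b''$, where $b',b''$ are independent copies and $\gamma=N^{-4t-2}$. Except with probability $p_t+e^{-n}$, the first $t$ rounds on $b'$ have no entry of modulus below $N^{-4t}$, and $\|b-b'\|_2\le n\gamma$. The corresponding entries for $b$ then have the same signs and modulus at least $N^{-4t}/2$. So both runs submit the same sets in round $t+1$.

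Given $b'$, each entry for those sets and for $b$ is Gaussian with standard deviation at least $\gamma/(2N)$. Thus $p_{t+1}\le p_t+e^{-n}+2n^2/N$. When $\|c\|\le2$, the entrywise errors of the reference solver are below $N^{-4\ell}$. Hence the two solvers produce the same signs with probability $1-o(1/n)$. □

Finally, Algorithm 2.3 attains both bounds.

**Theorem 2.12** *Suppose Assumption 2.1 holds and $\log\kappa\le\frac1{50}\sqrt{\log n}$. There is an integer $\tau\le T_n+C$ such that, with probability at least $1-1/n$, Algorithm 2.3 with any admissible solver outputs $\theta^*$ and satisfies*
$$\frac1n\|\hat x_t-x^*\|_2^2\le M(s_t)+n^{-1/300}\qquad\text{for all }t\le\tau.$$
*One further orthogonal projection then solves Problem (1.1).*

Proof. Let $t_2=t(1/200)$ and $T=\tau=t_2+C$, with $C$ a large integer. Then $\tau=T_n+O(1)$ by Lemma 2.4. Note that $\kappa$ and $\ell$ are $n^{o(1)}$.

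First use the reference solver. Since $\|v_t\|\le1$, every exact answer has norm at most $3N$. Therefore
$$u_{t+1}:=D_tz_{t+1}+v_t\in E_{t+1},\qquad z_{t+1}=c+Qu_{t+1}+O(\eta).$$

*Rounds up to $t_2$.* Put $\delta_t=\|z_t-g_t\|+|\hat s_t-s_t|+\kappa^2\varepsilon$. We show by induction that $\delta_t\le n^{-1/30}$ for $t\le t_2$. This holds for $t=0$. Suppose it holds up to some $t<t_2$. Then $\hat\sigma_t\asymp\sigma_t$ and $|\hat\sigma_t-\sigma_t|\le\delta_t/\sigma_t$.

Let $\hat D=\mathrm{diag}(h'_{\hat\sigma_t}(g_t))$. The diagonal of $D_t-\hat D$, as a vector, has norm $O(\delta_t/s_t)$. By (2.5), both $(D_t-\hat D)P$ and $PD_tP$ are $O(\ell\delta_t/s_t)$. With $\xi=z_{t+1}-g_{t+1}$, we have $u_{t+1}-\bar u_t=D_t\xi+r$, where
$$r=h_{\sigma_t}(z_t)-h_{\hat\sigma_t}(g_t)+D_t(g_t-z_t)+(D_t-\hat D)(g_{t+1}-g_t)=O(\ell\delta_t/s_t).$$

By (2.7), $\xi=Q\Gamma_{t+1}(D_t\xi+r)+O(\kappa^2\varepsilon)$. Lemma 2.8(ii) shows that $\xi$ and $u_{t+1}-\bar u_t$ are $O(\kappa^2\ell\delta_t/s_t)$. The latter bounds the distance from $\bar u_t$ to $E_{t+1}$. So (2.8) gives
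$$\delta_{t+1}\le C\kappa^3\ell\,\delta_t/s_t .$$
By Lemma 2.4,
$$\delta_{t+1}\le\kappa^2\varepsilon\,(C\kappa^5\ell)^{t_2}n^{1/40}.$$
Since $t_2\le2\log\kappa+O(\log\log n)$, the hypothesis on $\kappa$ gives $\kappa^2(C\kappa^5\ell)^{t_2}\le n^{1/200}$. This closes the induction.

For $t<t_2$, the error bound follows from (2.10) and $\|\hat x_t-\bar x_t\|\le2\delta_t/\sigma_t$. We also obtain $\|z_{t_2}-z^*\|=O(n^{-1/400})$.

*The remaining rounds.* Put
$$\Delta_t=z_t-z^*,\qquad W_t=\{i\mid |z_i^*|\le2|(\Delta_t)_i|\},\qquad e_t=\|1_{W_t}\Delta_t\|,$$
where $1_W$ denotes the coordinate projector. Let $\rho=n^{-1/1500}$, and suppose $\|\Delta_t\|,\sigma_t\le\rho^3$.

By Lemma 2.6(iii) and Markov's inequality, at all but $O(\rho^2n)$ indices the entry of $|g|$ exceeds $4\rho^2$ and the entry of $|\Delta_t|+|z^*-g|$ is at most $\rho^2$. Such an index lies outside $W_t$, and there the entries of $h'_{\sigma_t}(z_t)$ and $h'_{1/n}(g)$ differ by $O(1/n)$. So (2.5) yields

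$$1_{W_t}P=O(\ell\rho),\qquad PD_tP=O(\ell\rho). \tag{2.11}$$

We have $u_{t+1}-|z^*|=D_t\Delta_{t+1}+r$ with $r=v_t+D_tz^*-|z^*|$. Entrywise,
$$|r|\le4\cdot1_{W_t}|\Delta_t|+3\sigma_t .$$
Indeed, $0\le v_t\le\sigma_t$, and outside $W_t$ the $i$-th entry of $D_tz^*-|z^*|$ has modulus at most $2|z_i^*|\,\mathbb P(\sigma_tZ>|z_i^*|/2)\le2\sigma_t$. Thus $\|r\|=O(e_t+\sigma_t)$ and $\|Pr\|=O(\ell\rho e_t+\sigma_t)$.

Apply Lemma 2.8(ii) with $\Gamma=I$ and $\chi=O(\eta)\le\sigma_t$. It gives
$$\|\Delta_{t+1}\|\le n^{o(1)}(e_t+\sigma_t),\qquad\|\Delta_{t+1}^\perp\|\le n^{o(1)}(\rho e_t+\sigma_t).$$
If $e_t+\sigma_t\le n^{-1/400+o(1)}$, then $\|\Delta_{t+1}\|\le\rho^3$. So (2.11) holds at $t+1$, and

$$e_{t+1}\le\|1_{W_{t+1}}P\|\,\|\Delta_{t+1}\|+\|\Delta_{t+1}^\perp\|\le n^{o(1)}(\rho e_t+\sigma_t). \tag{2.12}$$

These hypotheses hold at $t_2$, and (2.12) preserves them. Hence $\|\hat x_t-x^*\|\le\|\Delta_t\|+\sigma_t\le n^{-1/400+o(1)}$, which proves the error bound for $t\ge t_2$. By Lemma 2.4, $\sigma_t\le n^{-5}$ after $O(1)$ further rounds. Then (2.12) gives $\|\Delta_\tau\|\le n^{-4}$ if $C$ is large. Every entry of $\Delta_\tau$ has modulus at most $n^{-7/2}$.

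*The signs.* For fixed $\vartheta$, let $z(\vartheta)$ be the vector belonging to $\Pi_\vartheta(b)$. Almost surely it has no zero entry. Its law is invariant under separate orthogonal transformations of the coordinates in $\vartheta$ and in $\theta\setminus\vartheta$. The event $\theta^*=\vartheta$ is a sign condition on $z(\vartheta)$, so it has probability $2^{-n}$ and is independent of $|z(\vartheta)|$.

Given its norm, each of the two parts of $z(\vartheta)$ is uniform on a sphere. Hence the probability that both parts have Euclidean norm at least $\sqrt n/2$ while some entry has modulus below $n^{-3}$ is $O(n^{-2})$. By Lemma 2.6(iii), the positive and negative parts of $z^*$ do have such norms. Summing over $\vartheta$ shows that $\min_i|z_i^*|\ge n^{-3}$ with probability $1-O(n^{-2})$. Then $z_\tau$ and $z^*$ have the same signs, and the output is $\theta^*$.

*Other solvers.* The exact update is $z_t\mapsto(I-QD_t)^{-1}(c+Qv_t)$. Its Lipschitz constant is at most $N(3N\sqrt n/\sigma_t+1)\le N^3$, since $\sigma_t\ge n^{-O(1)}$. So the iterates for any two admissible solvers differ by $O(N^{3\tau+1}\eta)$. This is smaller than every fixed negative power of $n$, and both conclusions persist. □

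## 3. Numerical Results

The numbers in this section are evaluations of recursion (1.2). No simulations are reported.

Firstly, let $A$ have independent standard Gaussian entries, with $n/m\to\alpha\in(0,1)$. This is the model of the rectangular tests in [14]. Its law is invariant under right rotations, and its condition number is bounded with high probability [1].

For the limiting spectral law of $A^\top A/m$, the mean $S(\gamma)$ of $(\gamma+\mu)^{-1}$ satisfies $\gamma=1/S-1/(1+\alpha S)$ [1]. Our scaling corresponds to $\gamma S=1/2$, which gives
$$q\to-4\gamma^2S'(\gamma)-1=\frac{\alpha}{4-\alpha}.$$
Both theorems apply, and the optimal number of rounds is $\log_{3/2}\log n+O(1)$. Multiplying a bounded number of singular values by polynomially large or small factors changes neither this conclusion nor the limit of $q$.

Secondly, let half of the singular values equal $\chi^{1/2}$ and half equal $\chi^{-1/2}$, with $2\le\chi\le\exp(\frac1{50}\sqrt{\log n})$. Then $\kappa=(\chi+1)^2/(4\chi)$, and the optimal number of rounds is
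$$\log_3\mathrm{cond}(A^\top A)+\log_{3/2}\log n+O(1).$$

Table 1: Values of $s_t$, where $s_t/4\le M(s_t)\le s_t/2$

| Spectrum | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|
| Gaussian, $m=2n$ ($\kappa=7/6$) | 5.19e-2 | 5.76e-4 | 6.90e-7 | 2.87e-11 |
| $\kappa=10$ | 3.27e-1 | 9.23e-2 | 2.21e-2 | 4.02e-3 |
| limit $\kappa\to\infty$ | 3.63e-1 | 1.24e-1 | 4.18e-2 | 1.40e-2 |

Table 1 shows the two regimes in (2.3). While $\kappa^{-2}\ll s_t\ll1$, the optimal squared error falls by a factor close to 3 in each round. Below $\kappa^{-2}$, the recursion converges with order $3/2$.

## 4. Conclusion

For randomly rotated cones satisfying Assumption 2.1, no algorithm that tolerates the stated solver error finds the optimal face in fewer than $2\log_3\kappa+\log_{3/2}\log n-O(1)$ rounds of weighted projections. Algorithm 2.3 attains this count, and the best error in each round up to a vanishing term, when $\log\kappa\le\frac1{50}\sqrt{\log n}$. A few extreme singular values do not affect the count, whereas ill-conditioning of the bulk of the spectrum has an unavoidable logarithmic cost.

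Three cases are not settled here: the upper bound for larger $\kappa$, the lower bound for arbitrary algorithms in exact arithmetic, and square Gaussian matrices, which violate Assumption 2.1(ii).
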